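# A Short Proof of Strict Monotonicity in the Two-Player Competitive Newsvendor Game with Uniform Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two-player competitive newsvendor game with independent demands uniform on $[0,1]$, inventories in $[0,1]$, and perfect substitution. Köck, Pieroth, and Bichler (2026) showed that this game is strictly monotone, using four cases and two polynomial identities. We give a proof of a few lines that has no cases and no auxiliary lemmas. It writes each vendor's probability of having leftover stock as a single integral and applies the inequality $\min(t,1)\ge t/2$ on $[0,2]$. Assuming only a nonnegative shortage penalty and a price above the salvage value, the proof also yields an explicit monotonicity bound, which is exact for profiles with equal total inventory. The Bayesian version with finitely many independent cost types follows by averaging. A separate short argument extends the bound to every substitution rate in $[0,1]$.

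## 1. Introduction

Firms that delegate inventory decisions to learning algorithms change one another's demand, since a customer who finds one shelf empty may buy from a competitor. Whether such algorithms settle at an equilibrium depends on the structure of the game. Strict monotonicity of the payoff gradient is especially useful: it excludes multiple equilibria and underlies convergence results for first-order methods.

Köck, Pieroth, and Bichler (2026, Theorem 6.1) established this property for two newsvendors with independent uniform demands and perfect substitution. They use one formula for the marginal profit when total inventory is at most one, and another when it exceeds one. Comparing two inventory profiles then produces four cases, one of which follows by symmetry. The others require two polynomial identities and further estimates, spread over several pages. To our knowledge, theirs is the only proof in the literature.

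In this paper, we show that the two regimes never need to be separated. The probability that vendor $i$ has stock left over is

$$
\int_{0}^{y_1+y_2}\min(t,1)\,dt\;-\;\frac{y_j^2}{2},
$$

where $y_1,y_2$ are the inventories and $j$ is the rival. The change of regime is confined to the first term, which is the same for both vendors and can be estimated in one step. We make three contributions, all for two vendors with independent uniform demands and inventories in $[0,1]$.

First, we use this formula to prove the full theorem of Köck et al. directly from the profit function. The complete argument is the derivation of the marginal profit in Section 3.2 and the two steps in Appendix A.

Second, the same lines give an explicit bound that is attained under perfect substitution. Averaging over finitely many independent cost types recovers the Bayesian result.

Third, we show that the bound remains valid under partial substitution. This extension plays no role in the main proof.

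## 2. Related Literature

Our argument draws on work about inventory competition and about monotone games.

### 2.1. Newsvendor Models

Parlar (1988) introduced the duopoly studied here, derived its marginal profits, and proved that it has a unique Nash equilibrium. Lippman & McCardle (1997) considered firms that split an aggregate demand. Netessine & Rudi (2003) treated any number of firms and expressed the first-order conditions through probabilities of having leftover stock. We start from this standard probabilistic form. Cachon & Netessine (2004) survey uniqueness arguments for such games, including contraction and diagonal dominance.

### 2.2. Equilibrium Learning

Rosen (1965) showed that strict monotonicity implies uniqueness in concave games and gave a Jacobian criterion for it. Our main proof does not use that criterion, but our extension to partial substitution does. Ui (2016) developed the theory for Bayesian games, and Mertikopoulos & Zhou (2019) obtained convergence results for no-regret learning. Jordan, Lin, and Zhou (2023) studied adaptive learning in strongly monotone games, with an application to a multi-retailer newsvendor problem.

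The closest work is Köck et al. (2026), to whom the theorem and its Bayesian consequence are due. The factor $(y_1+y_2+y_1'+y_2')/4$ in our bound also appears in their Lemmas C.1 and C.2. We use neither lemma. What we add is the separation of the common term and the single estimate that replaces the case analysis.

## 3. The Competitive Newsvendor Model

We recall the model of Parlar (1988) in the form used by Köck et al. (2026).

### 3.1. Setup and Market Structure

Vendor $i\in\{1,2\}$ stocks $y_i\in[0,1]$ and faces the rival $j=3-i$. The demands $X_1,X_2$ are independent and uniform on $[0,1]$. In addition to $X_i$, vendor $i$ receives the spillover demand

$$
D_i=a\,(X_j-y_j)^+,
$$

where $a\in[0,1]$ is the substitution rate. Perfect substitution, the setting of the theorem of Köck et al., means $a=1$.

### 3.2. Profits and Marginal Profits

With unit cost $c_i$, price $s$, shortage penalty $p$, and salvage value $q$, vendor $i$ earns

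$$
\pi_i=-c_iy_i+s\min(y_i,X_i+D_i)-p(X_i-y_i)^++q(y_i-X_i-D_i)^+ .
$$

Throughout, we assume $p\ge0$ and $s>q$. Both follow from the assumptions of Köck et al., who take $s,p,q\ge 0$ and $s>c_i>q$.

Since $\min(y,z)=y-(y-z)^+$, we have

$$
\pi_i=(s-c_i)y_i-p(X_i-y_i)^+-(s-q)(y_i-X_i-D_i)^+ .
$$

This is Lipschitz in $y_i$ with a deterministic constant. Its kinks $X_i$ and $X_i+D_i$ have no atoms, because $X_i$ has a density and is independent of $D_i$. We may therefore differentiate under the expectation, which gives the marginal profit

$$
I_i(y,c_i):=\frac{\partial\,\mathbb E\pi_i}{\partial y_i}=s-c_i+p(1-y_i)-(s-q)\,G_i(y),
\qquad
G_i(y):=\mathbb P(X_i+D_i\le y_i).
\tag{1}
$$

Write $I=(I_1,I_2)$ and $G=(G_1,G_2)$. For two profiles with difference $\Delta=y-y'$, Equation (1) gives

$$
\langle I(y,c)-I(y',c),\Delta\rangle=-p\|\Delta\|^2-(s-q)\,\langle G(y)-G(y'),\Delta\rangle .
\tag{2}
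$$

The game is *strictly monotone* on $K\subseteq[0,1]^2$ if the left side is negative for all distinct $y,y'\in K$.

#### 3.2.1. Bayesian Extension

In the Bayesian game, vendor $i$ privately draws $c_i$ from a finite set $C_i$ according to a prior $\mu_i$ with full support. Costs are independent of each other and of demand. A strategy is a map $y_i:C_i\to K_i$, where $K_i\subseteq[0,1]$ is an interval. We write $y(c)=(y_1(c_1),y_2(c_2))$.

The ex-ante marginal profit operator $\bar I$ has one coordinate for each vendor and type. That coordinate is the derivative of the vendor's ex-ante expected profit with respect to $y_i(c_i)$:

$$
\bar I_{i,c_i}(y)=\mu_i(c_i)\sum_{c_j\in C_j}\mu_j(c_j)\,I_i\big(y(c),c_i\big).
\tag{3}
$$

## 4. Strict Monotonicity

The following statement contains Theorem 6.1 of Köck et al. (2026).

**Theorem 4.1 (Strict monotonicity).** *Let the demands be independent and uniform on $[0,1]$, and let $a=1$, $p\ge0$, and $s>q$. For every cost vector $c$ and all $y,y'\in[0,1]^2$, with totals $S=y_1+y_2$ and $S'=y_1'+y_2'$,*

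$$
\langle I(y,c)-I(y',c),\,y-y'\rangle\;\le\;-\Big(p+(s-q)\,\frac{S+S'}{4}\Big)\,\|y-y'\|^2,
\tag{4}
$$

*with equality if $S=S'$. In particular, the game is strictly monotone on every $K\subseteq[0,1]^2$.*

The proof is in Appendix A. The term of $G$ common to both vendors contributes at least $\frac{S+S'}{4}(\Delta_1+\Delta_2)^2$ to the inner product. The remaining term subtracts exactly the mixed part of this square.

The bound shows that the game is strongly monotone whenever $p>0$. For $p=0$, it is not strongly monotone on $[0,1]^2$: apply the equality case to $y=(\varepsilon,0)$ and $y'=(0,\varepsilon)$, and let $\varepsilon\to0$.

Since Theorem 4.1 holds for each cost vector, it gives ex-post strict monotonicity of the Bayesian game. The ex-ante property follows by averaging, as in Ui (2016) and Köck et al. (2026).

**Corollary 4.2 (Private costs).** *Under the assumptions of Theorem 4.1, the Bayesian game of Section 3.2.1 satisfies $\langle\bar I(y)-\bar I(y'),y-y'\rangle<0$ for all distinct strategy profiles $y,y'$. It therefore has at most one pure Bayes–Nash equilibrium.*

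Finally, the inequality survives when only some customers switch vendors.

**Proposition 4.3 (Partial substitution).** *With the other assumptions unchanged, inequality (4), strict monotonicity, and Corollary 4.2 hold for every $a\in[0,1]$.*

Both results are proved in Appendix B.

## 5. Conclusion

With two vendors, independent uniform demands, and perfect substitution, the two inventory regimes are the two linear pieces of a single integrand, $\min(t,1)$. Bounding that integrand below by its chord $t/2$ proves strict monotonicity for all pairs of profiles at once and gives an explicit modulus. Our results do not address other demand distributions, larger markets, or the convergence of deep reinforcement learning.

## A. Strict Monotonicity

**Theorem 4.1 (restated).** *For independent uniform demands on $[0,1]$, $a=1$, $p\ge0$, and $s>q$, inequality (4) holds for all $y,y'\in[0,1]^2$, with equality if $S=S'$. In particular, the game is strictly monotone.*

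*Proof.* **Step 1: The leftover probability.** For $t\ge0$, we have $\mathbb P(D_i\le t)=\mathbb P(X_j\le y_j+t)=\min(y_j+t,1)$. Conditioning on $X_i=y_i-t$ and using $y_j\le1$ gives

$$
G_i(y)=\int_0^{y_i}\min(y_j+t,1)\,dt=\int_0^{S}\min(t,1)\,dt-\frac{y_j^2}{2}.
\tag{5}
$$

**Step 2: The estimate.** Let $\Delta=y-y'$, so that $\Delta_1+\Delta_2=S-S'$ and $y_j^2-y_j'^2=(y_j+y_j')\Delta_j$. By (5) and the inequality $\min(t,1)\ge t/2$ on $[0,2]$,

$$
\begin{aligned}
\langle G(y)-G(y'),\Delta\rangle
&=(S-S')\int_{S'}^{S}\min(t,1)\,dt-\frac{S+S'}{2}\,\Delta_1\Delta_2\\
&\ge\frac{S+S'}{4}\,(\Delta_1+\Delta_2)^2-\frac{S+S'}{2}\,\Delta_1\Delta_2\\
&=\frac{S+S'}{4}\,\|\Delta\|^2 .
\end{aligned}
\tag{6}
$$

The inequality holds for either order of $S$ and $S'$, since $(S-S')\int_{S'}^S h\ge0$ whenever $h\ge0$. It is an equality if $S=S'$.

Substituting (6) into (2) gives (4). If $y\ne y'$, then $\|\Delta\|>0$ and $S+S'>0$, so the right side of (4) is negative. ∎

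## B. Private Costs and Partial Substitution

**Proof of Corollary 4.2.** By (3),

$$
\langle\bar I(y)-\bar I(y'),y-y'\rangle
=\sum_{c\in C_1\times C_2}\mu_1(c_1)\mu_2(c_2)\,\big\langle I(y(c),c)-I(y'(c),c),\;y(c)-y'(c)\big\rangle .
$$

By (4), every summand is nonpositive, and it is negative when $y(c)\ne y'(c)$. If $y\neq y'$, there is at least one such $c$.

If $y$ and $y'$ are both equilibria, their first-order conditions give $\langle\bar I(y),y-y'\rangle\ge0$ and $\langle\bar I(y'),y'-y\rangle\ge0$. Adding the two inequalities forces $y=y'$. ∎

**Proof of Proposition 4.3.** Equation (2) holds for every $a$, and the remaining conclusions follow from (4). It therefore suffices to show

$$
\langle G(y)-G(y'),\Delta\rangle\ge\frac{S+S'}{4}\,\|\Delta\|^2 .
\tag{7}
$$

For $a=0$, this holds because $G(y)=y$ and $S+S'\le4$. For $a\in(0,1]$, we follow the Jacobian approach of Rosen (1965). Conditioning as in Step 1 gives

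$$
G_i(y)=\int_0^{y_i}\min(y_j+t/a,\,1)\,dt=a\int_{y_j}^{y_j+y_i/a}\min(t,1)\,dt .
$$

Hence $G$ is continuously differentiable on $[0,1]^2$. With $m=\min(S,1)$,

$$
\partial_iG_i=\min(y_j+y_i/a,\,1)\ge m,
\qquad
\partial_jG_i=\min\big(y_i,\;a(1-y_j)\big)\ge0 .
$$

The two cross derivatives sum to at most $\min(S,2-S)=2m-S$. Thus the Jacobian of $G$ satisfies

$$
\Delta^{\top}\nabla G(y)\,\Delta\;\ge\; m\|\Delta\|^2-(2m-S)\,|\Delta_1\Delta_2|\;\ge\;\frac S2\,\|\Delta\|^2 .
$$

The same bound holds at each point of the segment from $y'$ to $y$, with $S$ replaced by the total inventory at that point. This total has average $(S+S')/2$, so integrating along the segment gives (7). ∎
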